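# Near-Optimal Mean Delay without Statistics for Energy Harvesting Sensor Nodes: A Universal Policy and Its Limits

Claude

*Autonomous unpublished manuscript*

### Abstract

A sensor node stores harvested energy and spends it on queued data. Its rate is an unbounded concave function $g$ of the energy used. We ask whether one policy, which knows no statistics, can minimize the long-run mean delay for every stationary ergodic traffic and harvest process with finite means. For linear $g$ the greedy policy does so. We settle the nonlinear case.

With an infinite battery, for each $\epsilon>0$ we construct one policy whose time-average backlog is almost surely within $\epsilon$ of the optimum whenever the traffic is below capacity. It needs no mixing or higher moment condition, uses no extra energy or rate, and loses no data. No policy achieves this with $\epsilon=0$. With a finite battery on whose range $g$ is nonlinear, every lossless policy has infinite mean delay on some input for which an informed policy keeps the queue bounded. Discarding $\epsilon$ bits per slot restores the positive result.

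The positive results extend to convex multihop networks with fading. The lossless extension needs direct links to the sink and an integrability condition. The policy is explicit but not computationally efficient, and we give no convergence rate.

## I. INTRODUCTION

An energy harvesting node must decide in every slot how much of its stored energy to use. Since the rate is concave in the energy, fast transmission is expensive and leaves less for later bursts of data. The right compromise depends on the statistics of the traffic and of the source, and these are rarely known when the node is deployed.

Sharma, Mukherji, Joseph and Gupta [1] formulated this problem. For an infinite battery they found the stability region under arbitrary stationary ergodic inputs. For the mean delay they assumed iid inputs and used Markov decision theory, noting that the resulting policy requires the input statistics. For a linear rate function they showed that the Greedy policy, which requires no statistics, is optimal. For concave rate functions Greedy can be unstable, and they proposed a heuristic. This leaves the question whether anything can take the place of Greedy.

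We briefly survey later work. Asymptotic tradeoffs involving power, utility and buffer size are studied in [2]–[4]. An approximation of the delay-optimal policy for a known model is given in [5], and [6] shows that in discrete models this policy need not be monotone. The policy of [7] has near-optimal throughput for iid harvests and needs only their mean. Universal scheduling [8] handles arbitrary sample paths, but it bounds the backlog without minimizing it. Learning methods for Markov models of harvesting nodes appear in [9], [10].

The closest result for unbounded queues is that of Liu, Xie and Modiano [11]. They approach the optimal backlog in a Markov model, given a known stabilizing policy and conditions on drifts and hitting times. For general stationary ergodic inputs, Algoet [12] studied optimal sequential decisions with memoryless losses, and Uziel and El-Yaniv [13] added an average constraint. Those results do not cover queues, where one mistake can cause an unbounded cost, or an energy constraint that must hold at all times.

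In this paper we answer the question. Let $J^*$ be the least time-average backlog achievable when the law of the input is known, and let $B$ be the battery capacity. For an unbounded concave $g$ and stationary ergodic inputs with $\mathbb E X<g(\mathbb E Y)$, where $X$ is the traffic and $Y$ the harvest per slot, a single lossless policy can guarantee the following.

| $g$ on $[0,B]$ | Battery | Best guarantee over all inputs |
|---|---|---|
| linear | any | $J^*$, by Greedy ([1]; Proposition 1) |
| nonlinear | infinite | $J^*+\epsilon$ for every $\epsilon>0$ (Corollary 1), but not $J^*$ (Theorem 3) |
| nonlinear | finite | none: the backlog can diverge while $J^*\le g(B)$ (Theorem 4) |

The second row has a simple explanation. An exactly optimal policy may have to spend all but a vanishing fraction of its harvest, and an unexpected drought then ruins it. A tolerance $\epsilon$ pays for a reserve that grows linearly. We also show that with an infinite battery and iid traffic below capacity, finite mean delay is possible exactly when $\mathbb E[X^2/g(X)]<\infty$.

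Several of our tools have earlier sources. The potential in Theorem 1(a) is a discrete-time form of that of Bansal, Chan and Pruhs [14]. Falling back on a safe rule at large backlogs is used in [11], and finite-memory experts are standard in universal prediction [13]. Our selection rule is in the spirit of identification by enumeration [15]. Counterexamples built from ever rarer events go back at least to [16].

Section II gives the model. Section III gives a lower bound and conditions for finite mean delay. Section IV constructs the policy, and Section V applies it to networks, fading and finite batteries. Section VI proves the impossibility results, and Section VII concludes. The Appendix proves the lower bound.

## II. MODEL AND NOTATION

**A single node.** In slot $k$, $X_k$ bits and $Y_k$ units of energy arrive, and the node spends energy $T_k\le E_k$. As in [1], the backlog $q_k$ and the stored energy $E_k$ obey

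$$q_{k+1}=(q_k-g(T_k))^++X_k, \tag{1}$$

$$E_{k+1}=\min(B,\;E_k-T_k+Y_k). \tag{2}$$

Here $B\in(0,\infty]$ and $q_0=E_0=0$. Throughout, $g$ is continuous, concave, nondecreasing and unbounded, with $g(0)=0$. It is therefore strictly increasing, and we write $f=g^{-1}$. Linear functions and $\frac12\log(1+\beta t)$ are examples.

**A network.** We prove the positive result in a larger model. Vector inequalities are componentwise, and $|x|$ is the $\ell_1$ norm.

There are $d$ queues with infinite buffers and a sink labelled $0$. The links form an acyclic directed graph containing the *direct link* $(i,0)$ for each queue $i$. Let $a_i$ be the length of a longest path from $i$ to the sink, and let $w(q)=\sum_i a_iq_i$. Moving one bit over any link lowers $w$ by at least one.

There are finitely many batteries. Battery $b$ has capacity $B_b\in(0,\infty]$ and obeys (2). The channel state $H_k$ is a finite-dimensional vector known at the start of slot $k$.

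An action $u=(r,T)$ consists of link rates and energies, and must lie in a known set $\mathcal C(H_k)$. This is a closed convex subset of the nonnegative orthant, measurable in $H_k$. It contains $0$ and is closed under lowering rates and raising energies. Let $\mathrm{out}(r)$ and $\mathrm{in}(r)$ be the total rates out of and into the queues. Then

$$q_{k+1}=q_k-\mathrm{out}(r_k)+\mathrm{in}(r_k)+X_k,\qquad \mathrm{out}(r_k)\le q_k,\qquad T_k\le E_k. \tag{3}$$

The single node is the case $d=1$, $\mathcal C=\{0\le r\le g(T)\}$. Model (3) lets it send less than it could, which never shortens the queue.

To *offer* rates $\rho$ means to use $r_{ij}=\rho_{ij}\min(1,q_i/\mathrm{out}_i(\rho))$, with $r_{ij}=0$ when $\rho_{ij}=0$. Let $\Gamma(q,\rho)$ be the resulting backlog before new arrivals. Both $\Gamma(q,\rho)$ and the number of bits delivered are nondecreasing in $q$. Hence

$$\Gamma(q,\rho)\le(q-\mathrm{out}(\rho))^++\mathrm{in}(\rho),\qquad |(\Gamma(q,\rho)-\Gamma(q',\rho))^+|\le|(q-q')^+|. \tag{4}$$

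**Inputs and policies.** An *input* is a two-sided stationary ergodic sequence $\xi_k=(X_k,Y_k,H_{k+1})$ with $X_k,Y_k\ge0$ and finite means $\lambda=\mathbb EX_0$, $\mu=\mathbb EY_0>0$. Its components may depend on each other arbitrarily. Let $\sigma$ be the shift, and let $\mathcal F_k$ be generated by $\{\xi_l:l<k\}$. For a random variable $Z$ we write $Z_k=Z\circ\sigma^k$.

A *policy* chooses $u_k$ as a measurable function of $\xi_0,\dots,\xi_{k-1}$ and an independent random seed. Put

$$\bar q_n=\frac1n\sum_{k<n}|q_k|,\qquad \bar T_n=\frac1n\sum_{k<n}T_k,\qquad \bar Y_n=\frac1n\sum_{k<n}Y_k,$$

where the sums start at $k=0$. Let $J^*$ be the infimum of the constants $c$ such that some policy, which may depend on the law of the input, has $\limsup\bar q_n\le c$ a.s. By Little's law, dividing the average backlog by $|\lambda|$ gives the mean delay.

## III. STABILITY

For integrable $Z$ let $W[Z]=\sup_{m\ge0}\sum_{l=1}^mZ_{-l}$. This is the solution of $W_{k+1}=(W_k+Z_k)^+$ due to Loynes [17]. We use three facts.

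**(W1)** $W$ is nondecreasing, convex and positively homogeneous in $Z$. If $p\ge0$ and $p_1\ge p_0+Z_0$ a.s., then $p\ge W[Z]$.

**(W2)** If $W[Z]<\infty$ a.s., then $\mathbb EZ\le0$. If $\mathbb EZ<0$, then $W[Z]<\infty$ a.s., and any finite sequence with $x_{k+1}\le(x_k+Z_k)^+$ for all large $k$ satisfies $x_k\le W[Z]_k$ for all large $k$.

**(W3)** If $\mathbb EZ<0$ and $Z^n\to Z$ in $L^1$, then $(W[Z^n]-W[Z])^+\to0$ in probability.

The first two follow by iterating the recursion and using the ergodic theorem. For (W3), note that $W[Z^n]\le W[Z+\gamma]+W[|Z^n-Z|-\gamma]$. The first term decreases to $W[Z]$ as $\gamma\downarrow0$. By the maximal ergodic inequality, the second is nonzero with probability at most $\mathbb E|Z^n-Z|/\gamma$.

A *stationary control* is an integrable $\mathcal F_0$-measurable action $u=(r,T)\in\mathcal C(H_0)$ that respects every finite battery:

$$W[T_b-Y_{b,0}]+T_b\le B_b\quad\text{a.s.}$$

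Its backlog at the end of slot $0$ is defined componentwise as

$$Q[r]=W[X_0+\mathrm{in}(r_0)-\mathrm{out}(r_1)]+X_0+\mathrm{in}(r_0).$$

Stationary controls form a convex set, and $Q$ is convex in $r$. Thus

$$D(t)=\inf\{\mathbb E|Q[r]|:\ \mathbb ET_b\le t_b\text{ for every infinite battery }b\}$$

is convex, where the infimum is over stationary controls.

A *plan* is a nonrandomized policy that is excused from the constraint $T_{b,k}\le E_{b,k}$ at the infinite batteries. The following bound holds even when the plan is chosen with hindsight from a growing list. It is proved in the Appendix.

**Lemma 1** Fix plans $\nu=1,2,\dots$. With probability one the following holds. If $n_j\to\infty$, $\nu_j\le n_j$, and $\limsup_j\bar T^{\nu_j}_{b,n_j}\le t_b<\infty$ for every infinite battery $b$, then $\liminf_j\bar q^{\nu_j}_{n_j}\ge D(t)$.

Every policy has $\bar T_n\le\bar Y_n$. Conditioning on its seed therefore gives

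$$\liminf\bar q_n\ge D(\mu)\quad\text{a.s.},\qquad\text{and so}\qquad J^*\ge D(\mu). \tag{5}$$

The matching policy will use three assumptions. We verify them for the single node in Corollary 1.

**(A1)** There is an infinite battery. There are a known function $g$ as in Section II and a known gain $h_k=h(H_k)\ge0$, with $P(h_0>0)>0$, that have the following property. For each $t\ge0$, any rates on the direct links with $|r|\le g(h_kt)$ are feasible with energy $t$ from each infinite battery and none from the finite ones.

Define a scalar reference queue by $v_0=0$ and

$$v_{k+1}+g(h_{k+1}v_{k+1})=v_k+w(X_k). \tag{6}$$

In each slot it spends energy equal to the backlog it leaves behind. The recursion is monotone, so $v_k\circ\sigma^{-k}$ increases to a limit $V$, and $v_k\le V_k$.

**(A2)** $\mathbb EV<\infty$.

**(A3)** The traffic is strictly below capacity: some stationary control has $\mathbb ET\le\mu$ and $\mathbb E[\mathrm{out}(r)-\mathrm{in}(r)]>\lambda$.

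The next theorem shows that (A2) is mild, and that for a single node it is necessary for finite mean delay.

**Theorem 1**

(a) Suppose that all links are direct, $h\equiv1$, and all feasible actions satisfy $|r|\le g(\kappa|T|)$ for a constant $\kappa$. Then $\mathbb EV\le J^*+\kappa|\mu|$.

(b) If $h\equiv1$ and $\{X_k\}$ is iid, then (A2) holds if and only if $\mathbb E[|X_0|^2/g(|X_0|)]<\infty$. The ratio is read as $0$ when $X_0=0$.

(c) (A2) holds if $X_k$ is bounded and $h_k$ is bounded away from zero. It also holds if the pairs $(X_k,h_{k+1})$ are iid, $P(h_0>0)>0$ and $\mathbb E|X_0|^2<\infty$.

**Proof:** (a) Take any policy. Put $p_k=|q_k|-|r_k|$, $\tau_k=\kappa|T_k|$ and $\delta_k=(v_k-p_k)^+$. Then $p_k\ge p_{k-1}+|X_{k-1}|-g(\tau_k)$. The right derivative $g'$ is positive and nonincreasing on $(0,\infty)$. If $\delta_k>0$, then

$$\delta_k-\delta_{k-1}\le g(\tau_k)-g(v_k)\le g(\tau_k)-g(\delta_k)\le g'(\delta_k)(\tau_k-\delta_k).$$

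The function $\Phi(x)=\int_0^xds/g'(s)$ is convex, so $\Phi(\delta_k)-\Phi(\delta_{k-1})\le\tau_k-\delta_k$. This also holds when $\delta_k=0$. Summing gives

$$\sum_{k<n}v_k\le\sum_{k<n}(|q_k|+\kappa|T_k|).$$

For $k\ge m$ we have $v_k\ge v_m\circ\sigma^{k-m}$. By the ergodic theorem, $\mathbb Ev_m\le\limsup\bar q_n+\kappa|\mu|$ a.s. Now let $m\to\infty$.

(b) Put $A_k=w(X_k)$ and $\ell(x)=x/g(x)$, extended to $0$ by continuity. The function $\ell$ is nondecreasing, and $\ell(cx)\le c\ell(x)$ for $c\ge1$. So $\Psi(x)=\int_0^x\ell$ is convex and lies between $x\ell(x)/4$ and $x\ell(x)$. The moment condition is thus equivalent to $\mathbb E\Psi(A_0)<\infty$. By (6),

$$v_{k+1}\le\Psi(v_k+A_k)-\Psi(v_{k+1})\le v_k+A_k. \tag{7}$$

Since $\Psi$ is superadditive, the right inequality gives $\sum_{k<n}\Psi(A_k)\le\Psi(V_n)+\sum_{k<n}(V_k+A_k)$. If $\mathbb EV<\infty$, divide by $n$ along times at which $V_n$ stays bounded. This gives $\mathbb E\Psi(A_0)<\infty$.

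Conversely, let $\mathbb E\Psi(A_0)<\infty$. Then $\mathbb E\Psi(v_k)$ is finite and nondecreasing in $k$. Also $\Psi(v+A)\le\Psi(v)+2A\ell(v)+2A\ell(A)$. The left inequality in (7) and independence give

$$\mathbb Ev_{k+1}\le2\,\mathbb EA_0\,\mathbb E\ell(v_k)+2\,\mathbb E[A_0\ell(A_0)].$$

Since $\ell(v)=o(v)$, the right side is at most $\frac12\mathbb Ev_k+C$. Hence $\mathbb EV\le2C$.

(c) For $t>0$ let $Z=w(X_0)-g(t\min(h_1,1))$. By (6), $(v_{k+1}-t)^+\le((v_k-t)^++Z_k)^+$, so $V\le t+W[Z]$. Take $t$ large. In the first case $W[Z]=0$. In the second, the $Z_k$ are iid with negative mean and finite variance, which implies $\mathbb EW[Z]<\infty$ [18]. ∎

## IV. OPTIMAL POLICIES

We assume (A1)–(A3) until the end of the proof of Theorem 2. We first define a countable family of plans that does not depend on the input. We then show how to settle on a good member.

A *table* is a function $\phi$ of $m\ge1$ consecutive inputs that is a finite linear combination, with rational vector coefficients, of indicators of boxes with rational corners. There are countably many tables. For every input, the variables $\phi(\xi_{-m},\dots,\xi_{-1})$ are dense in $L^1(\mathcal F_0)$.

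An *expert* is specified by a table $\phi$ and a positive integer $M$. It runs on its own simulated queues and finite batteries, and acts in slot $k$ as follows.

1. Its *proposal* $\hat u_k=(\hat r_k,\hat T_k)$ is the point of $\mathcal C(H_k)$ nearest in Euclidean distance to $\phi(\xi_{k-m},\dots,\xi_{k-1})$. It replaces the proposal by $0$ if $k<m$ or if some finite battery cannot supply it. Let $r$ be the rates obtained by offering the result, and let $p$ be the backlog they would leave.
2. If $w(p)\le v_k+M$, it takes this action. Otherwise it *overrides*. It draws energy $v_k$ from each infinite battery and sends a vector $s$ over the direct links. Here $s$ is the point of the segment from $\mathrm{out}(r)$ to $q_k$ with $|s|=\min(|q_k|,g(h_kv_k))$.

We check by induction that this is well defined and that

$$w(q_{k+1}-X_k)\le v_k+M,\qquad q_{k+1}\le p+X_k. \tag{8}$$

This is clear for $k=0$ and whenever there is no override. For $k\ge1$, the induction hypothesis and (6) give $w(q_k)\le v_k+g(h_kv_k)+M$. Since $w(p)\le w(q_k)-|r|$, an override implies $|r|<g(h_kv_k)$. So $s$ exists, and it is feasible by (A1). Either $s=q_k$, or $w(q_k-s)\le w(q_k)-|s|\le v_k+M$. Also $q_k-s\le q_k-\mathrm{out}(r)\le p$. This proves (8).

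Multiplying the control in (A3) by $1-\gamma$, for a small $\gamma>0$, gives a stationary control $u^s$ with

$$\mathbb ET^s<\mu,\qquad \mathbb E[\mathrm{out}(r^s)-\mathrm{in}(r^s)]>\lambda,\qquad W[T_b^s-Y_{b,0}]+T_b^s\le(1-\gamma)B_b \tag{9}$$

for every finite battery $b$. By (W2), $Q[r^s]<\infty$ a.s.

**Lemma 2** Let $u=(r,T)$ be a stationary control with $Q[r]<\infty$ a.s. and $\mathbb ET_b<\mu_b$ for every infinite battery. Let $\eta>0$. Then there are an expert, constants $t_b<\mu_b$, and a finite constant $c\le\mathbb E|Q[r]|+\eta$ such that a.s. $\limsup\bar q_n\le c$ and $\limsup\bar T_{b,n}\le t_b$ for every infinite battery.

**Proof:** By (A2) we can fix $M$ such that

$$\mathbb ET_b+\mathbb E[V;\,w(Q[r])\ge M]<\mu_b\quad\text{for every infinite battery }b. \tag{10}$$

*Choice of the table.* By (W2), $u$ satisfies $\mathbb ET\le\mu$ and $\mathbb E[\mathrm{out}(r)-\mathrm{in}(r)]\ge\lambda$. So for $0<\alpha<1$ the control $u^\alpha=(1-\alpha)u+\alpha u^s$ satisfies (9), with $\alpha\gamma$ in place of $\gamma$. By convexity, $Q[r^\alpha]\le(1-\alpha)Q[r]+\alpha Q[r^s]$.

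For a table $\phi$, let $\hat u$ be the point of $\mathcal C(H_0)$ nearest to $\phi(\xi_{-m},\dots,\xi_{-1})$. Let $\Theta$ be the event that $W[\hat T_b-Y_{b,0}]+\hat T_b>B_b$ for some finite battery $b$. Put

$$S=\mathrm{out}(\hat r)1_{\Theta^c},\qquad \hat Z=X_0+\mathrm{in}(\hat r_0)-S_1,\qquad \hat Q=W[\hat Z]+X_0+\mathrm{in}(\hat r_0).$$

Let $\phi\to u^\alpha$ in $L^1$. Projection is nonexpansive, so $\hat u\to u^\alpha$ in $L^1$. By (W3) and (9), $P(\Theta)\to0$, and therefore $S\to\mathrm{out}(r^\alpha)$ in $L^1$. A second use of (W3) gives $(\hat Q-Q[r^\alpha])^+\to0$ in probability.

Now let $\alpha\to0$ and diagonalize. We obtain a sequence of tables, each with $\mathbb E\hat T<\mu$ and $\mathbb E\hat Z<0$, along which

$$\hat T\to T\text{ in }L^1,\qquad(\hat Q-Q[r])^+\to0\text{ in probability}. \tag{11}$$

*Performance of the expert.* Run the expert $(\phi,M)$ for one of these tables. For a finite battery, $e_k=B_b-E_{b,k}$ satisfies $e_{k+1}\le(e_k+\hat T_{b,k}-Y_{b,k})^+$ for $k\ge m$. By (W2), for all large $k$ the proposal is replaced by $0$ only on the shifted event $\Theta_k$. For such $k$, (4) and (8) give

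$$q_{k+1}\le p+X_k\le(q_k-S_k)^++\mathrm{in}(\hat r_k)+X_k.$$

Applying (W2) to $x_k=(q_k-S_k)^+$ shows that $p+X_k\le\hat Q_k$ for all large $k$. An override requires $w(p)>M$. Together with (8), this gives for all large $k$

$$|q_{k+1}|\le\min(|\hat Q_k|,\,V_k+M+|X_k|),\qquad T_{b,k}\le\hat T_{b,k}+V_k1\{w(\hat Q_k)>M\}.$$

The right sides are stationary and integrable. Call their means $c$ and $t_b$. By the ergodic theorem they bound the long-run averages. By (11) and dominated convergence, $\limsup c\le\mathbb E|Q[r]|$ along the sequence of tables, and $\limsup t_b$ is at most the left side of (10). A table far enough along the sequence works. ∎

**Lemma 3** We have $D(\mu)<\infty$. For every $\eta>0$, some expert has a.s. $\limsup\bar q_n\le D(\mu)+\eta$ and $\limsup\bar T_{b,n}<\mu_b$ for every infinite battery.

**Proof:** Apply Lemma 2 to $u^s$, and then apply Lemma 1 to the resulting expert. This gives $D(t)<\infty$ for some $t<\mu$. So there is a stationary control $u'$ with integrable $Q[r']$ and $\mathbb ET'_b<\mu_b$ at the infinite batteries.

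Mix a control that nearly attains $D(\mu)$ with a small positive multiple of $u'$. By convexity, the mixture has $\mathbb E|Q|\le D(\mu)+\eta/2$. It satisfies the hypotheses of Lemma 2, which we apply with $\eta/2$. ∎

**The policy $\pi_\epsilon$.** Enumerate the experts as $\nu=1,2,\dots$. Any of them can be simulated from the observed inputs. In (12) and (13), inequalities between energies refer to the infinite batteries only. At time $n\ge1$ compute

$$\hat J_n=\min\{\bar q_n^\nu:\ \nu\le n,\ \bar T_n^\nu\le\bar Y_n\}, \tag{12}$$

with $\min\emptyset=\infty$. Call a pair $(\nu,N)$ of positive integers *alive* at time $k$ if

$$\bar q_n^\nu\le\hat J_n+\epsilon\quad\text{and}\quad\bar T_n^\nu\le\bar Y_n-1/N\qquad\text{for all }N\le n\le k. \tag{13}$$

Pairs with $N>k$ are alive. The *leader* is the first alive pair in a fixed enumeration of the pairs. If it is $(\nu,N)$, the policy applies the first applicable rule below.

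1. *Recharge.* If the finite batteries have not all been full together since this pair became the leader, idle.
2. *Flush.* Suppose that $q_k\le q_k^\nu$ fails and $h_k>0$, and put $t=f(|q_k|)/h_k$. Suppose also that each infinite battery holds at least $t$, and that $t$ plus the values of $t$ at all earlier flushes is at most $\sqrt k$. Then send the whole backlog over the direct links, using (A1).
3. *Follow.* If the batteries hold $T_k^\nu$, spend it and offer $r_k^\nu$. Otherwise idle.

The policy is deterministic. It depends only on $\epsilon$, the description of the network, and the functions $g$ and $h$.

**Theorem 2** For every $\epsilon>0$ and every input satisfying (A1)–(A3), $J^*=D(\mu)<\infty$. Moreover, almost surely $\hat J_n\to J^*$, the leader changes only finitely often, and under $\pi_\epsilon$

$$J^*\le\liminf\bar q_n\le\limsup\bar q_n\le J^*+\epsilon.$$

**Proof:** Since $\bar Y_n\to\mu$, Lemma 1 gives $\liminf\hat J_n\ge D(\mu)$ and Lemma 3 gives $\limsup\hat J_n\le D(\mu)$. Hence the expert from Lemma 3 with $\eta=\epsilon/2$, paired with a large enough random $N$, is alive forever.

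A pair that dies stays dead. So from some time on the leader is the first pair $(\nu,N)$ that is alive forever. By (13),

$$\limsup\bar q_n^\nu\le D(\mu)+\epsilon. \tag{14}$$

It remains to show that $q_k\le q_k^\nu$ for all large $k$.

The last recharge ends because $\mu>0$. From then on each finite battery holds at least as much as its simulated copy, since it starts full and never supplies more than $T^\nu_{b,k}$. For an infinite battery, (13) and the limit on flushes give, with a random constant $C$,

$$E_{b,k}-T^\nu_{b,k}\ge\frac{k+1}{N}-Y_{b,k}-\sqrt k-C$$

for large $k$. As $Y_k=o(k)$, the right side eventually exceeds $\sqrt k$. From then on neither rule 2 nor rule 3 is blocked by a lack of energy.

After that time, $\Delta_k=|(q_k-q_k^\nu)^+|$ is nonincreasing by (4), and a flush makes it zero. Suppose it never reaches zero, so that no further flush occurs. Choose $h_*>0$ with $P(h_0\ge h_*)>0$. The slots with $h_k\ge h_*$ have positive density. By (14), $|q_k^\nu|$ is bounded along infinitely many of them, and then so is $f(|q_k|)/h_k$. Rule 2 therefore applies at one of these slots, a contradiction.

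Thus $\limsup\bar q_n\le D(\mu)+\epsilon$. As $\epsilon$ is arbitrary, (5) gives $J^*=D(\mu)$ and the lower bound. ∎

**Corollary 1** Consider the single node (1), (2) with $B=\infty$. For each $\epsilon>0$ there is one policy, depending only on $g$ and $\epsilon$, such that

$$\limsup\bar q_n\le J^*+\epsilon\quad\text{a.s.}$$

for every input with $\lambda<g(\mu)$. For such inputs, $J^*<\infty$ if and only if $\mathbb EV<\infty$. For iid traffic this is equivalent to $\mathbb E[X_0^2/g(X_0)]<\infty$.

**Proof:** (A1) holds with $h\equiv1$, and (A3) holds with the constant action $(g(\mu),\mu)$. If $J^*<\infty$, Theorem 1(a) with $\kappa=1$ gives (A2), and Theorem 2 applies. If $J^*=\infty$, the bound is trivial. The last two statements follow from Theorems 1 and 2. ∎

Since $V$ involves only $g$ and the traffic, finiteness of the optimal delay does not depend on the harvest process as long as $\lambda<g(\mu)$.

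## V. GENERALIZATIONS

**Multiple access and bounded fading.** Let $d$ nodes with infinite batteries share a Gaussian multiple access channel. The constraints are

$$\sum_{i\in U}r_i\le\tfrac12\log\Big(1+\sum_{i\in U}H_iT_i\Big)\quad\text{for all }U\subseteq\{1,\dots,d\}.$$

Suppose the gains lie in a known interval $[\beta_1,\beta_2]$ with $\beta_1>0$. They may have arbitrary memory and may depend on the traffic. Then (A1) holds with $h\equiv1$ and $g(t)=\frac12\log(1+\beta_1t)$, and Theorem 1(a) holds with $\kappa=\beta_2/\beta_1$. As in Corollary 1, the centralized policy $\pi_\epsilon$ achieves $J^*+\epsilon$ for every input satisfying (A3).

**Multihop networks and deep fades.** Suppose each node has an infinite battery and can reach the sink directly, however weakly. For Gaussian links, time sharing gives (A1) with $g(t)=\frac12\log(1+t)$ and $h$ the smallest direct gain. Interference between links can be arbitrary, provided $\mathcal C(H)$ is convex.

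Theorem 2 then applies to joint routing, scheduling and power control under (A2) and (A3). By Theorem 1(c), (A2) covers bounded traffic with arbitrary memory when the direct gains are bounded away from zero. It also covers iid Rayleigh fading with independent iid traffic of finite variance. In both cases the harvest may be any stationary ergodic process with finite positive mean.

**Finite batteries.** If a little data may be lost, none of (A1)–(A3) is needed.

**Corollary 2** Consider any network of Section II, with any battery capacities, and let $\epsilon>0$. There is one policy that discards at most $\epsilon n$ bits in the first $n$ slots and has $\limsup\bar q_n\le J^*+\epsilon$ a.s. for every input. Here $J^*$ is the optimum without discarding.

**Proof:** Add a fictitious infinite battery that harvests $\epsilon$ per slot and whose energy $\tau$ pays for discarding. The new actions are $(r+s,T,\tau)$, where $(r,T)\in\mathcal C(H)$, and $s\ge0$ is supported on the direct links with $|s|\le\tau$. We interpret $s$ as discarded data.

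Then (A1) holds with $g(t)=t$ and $h\equiv1$. Recursion (6) becomes $v_{k+1}=(v_k+w(X_k))/2$, so (A2) holds.

We may assume $J^*<\infty$. By (5) and (W2), the original network has a stationary control with $\mathbb ET\le\mu$ and $\mathbb E[\mathrm{out}(r)-\mathrm{in}(r)]\ge\lambda$. Adding $s_i=\epsilon/d$ and $\tau=\epsilon$ gives (A3). Now apply Theorem 2 to the new network, whose optimum is at most $J^*$. ∎

## VI. LIMITS OF STATISTICS-FREE POLICIES

We return to the single node. Policies may be randomized and may not discard data. We first record a sample path form of [1, Theorem 4].

**Proposition 1** If $g(t)=\gamma t$ on $[0,B]$, where $B\le\infty$, then Greedy, $T_k=\min(E_k,q_k/\gamma)$, minimizes every $q_k$ on every input sequence.

**Proof:** Let $z_k=q_k-\gamma E_k$. By (1) and (2), every policy satisfies

$$q_{k+1}\ge z_k^++X_k,\qquad z_{k+1}\ge X_k+\max(z_k^+-\gamma B,\;z_k-\gamma Y_k).$$

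Greedy gives equality in both. The right sides are nondecreasing in $z_k$, so the claim follows by induction. ∎

For nonlinear $g$, the tolerance in Corollary 1 cannot be removed. Exact optimality on simple inputs forces complete failure on another input.

**Theorem 3** Let $B=\infty$ and let $g$ be nonlinear. Suppose a policy has $\limsup\bar q_n\le J^*$ a.s. on every input with $\lambda<g(\mu)$ that consists of two-valued iid traffic and an independent periodic harvest with uniform phase. Then there is a bounded input with $\lambda<g(\mu)$ and $J^*<\infty$ on which this policy has $\limsup\bar q_n=\infty$ a.s.

**Proof:** Choose $x$, $y'$ and $y$ with $f(x/2)<y'<y<f(x)/2$. This is possible because $f$ is convex and nonlinear with $f(0)=0$. Let $X_k$ be iid and uniform on $\{0,x\}$, so that $\lambda=x/2$. We use independent harvests with mean $\mu\in[y',y]$. For these, $\lambda<g(\mu)$, and $J^*=D(\mu)<\infty$ by Theorems 1(c) and 2.

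*An exactly optimal policy keeps no linear reserve.* Sending each arrival in the next slot gives $D(f(x)/2)=\lambda$. Let $K$ be a Lipschitz constant of $f$ on $[0,x]$. Any stationary control satisfies

$$\mathbb E(X_0-r_1)^+\le\mathbb EQ[r]-\lambda,\qquad T_1\ge f(X_0)-K(X_0-r_1)^+.$$

Hence $D(\mu)\ge\lambda+(f(x)/2-\mu)/K>\lambda$. By convexity, $D(t)>D(\mu)$ for all $t<\mu$.

If $\limsup E_n/n>0$, then $\bar T_n$ converges to some $t<\mu$ along a subsequence. Lemma 1 then gives $\limsup\bar q_n>J^*$. So on each periodic input of this kind, our policy has

$$E_n/n\to0\quad\text{a.s.} \tag{15}$$

*Construction.* Let $\eta_j=2^{-j}(1-y'/y)$. We will choose primes $N_1<N_2<\cdots$ with $N_j\ge2^jN_{j-1}$. Put $L_j=\lfloor\eta_jN_j\rfloor$, and let $U_j$ be independent uniform residues modulo $N_j$. Slot $k$ belongs to a *drought of order $j$* if $(k+U_j)\bmod N_j<L_j$.

In the input $P_j$, $0\le j\le\infty$, we set $Y_k=0$ during droughts of order at most $j$, and $Y_k=y$ otherwise. Each $P_j$ has $\mu\in[y',y]$. For finite $j$ the harvest is periodic with uniform phase. The input $P_\infty$ is ergodic, because it is driven by rotations of pairwise coprime orders and an independent iid sequence.

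Given $N_1,\dots,N_{j-1}$, use (15) and the law of large numbers to choose $N_j$ so large that the following hold.

- Under $P_{j-1}$, $\max_{k\le N_j}E_k\le L_jf(\lambda/8)$ with probability at least $1-2^{-j}$.
- A given run of $\lfloor L_j/2\rfloor$ slots brings at least $\lambda L_j/4$ bits with probability at least $1-2^{-j}$.
- $\lambda L_j\lfloor L_j/2\rfloor\ge16jN_j$.

Now run the policy on $P_\infty$. Slot $0$ is in a drought of order $j$ with probability at most $2^{-j}$. A drought of higher order meets $[0,2N_j)$ with probability at most $\sum_{l>j}(\eta_l+2N_j/N_l)\le3\cdot2^{-j}$. Outside these events, the first drought of order $j$ starts at a time $s\le N_j$, and the input before $s$ agrees with $P_{j-1}$.

So with probability at least $1-6\cdot2^{-j}$, we have $E_s\le L_jf(\lambda/8)$, and at least $\lambda L_j/4$ bits arrive in the first $\lfloor L_j/2\rfloor$ slots of the drought. By concavity, at most $L_jg(E_s/L_j)\le\lambda L_j/8$ bits are sent during the whole drought. The backlog is therefore at least $\lambda L_j/8$ throughout its second half, and $\bar q_{2N_j}\ge j$. The Borel–Cantelli lemma completes the proof. ∎

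With a finite battery, no finite guarantee is possible. This is so even on inputs with $\mathbb EX_0<\mathbb Eg(Y_0)$, the condition given in [1] for stability without energy storage.

**Theorem 4** Let $B<\infty$, and suppose $g$ is not linear on $[0,B]$. For every policy there is an input taking four values, with $\mathbb EX_0<\mathbb Eg(Y_0)$, on which that policy has $\bar q_n\to\infty$ a.s. On the same input, another policy has a.s. $q_k\le g(B)$ for all large $k$.

**Proof:** Put $x_1=g(B)$ and $x_2=g(B/2)$. By concavity and nonlinearity, $x_2<x_1<2x_2$. Define three *words*, each listing $(X,Y)$ for two slots:

$$\mathsf O=(0,B)(0,B),\qquad\mathsf S=(x_1,B)(x_1,B),\qquad\mathsf L=(x_2,0)(x_2,B).$$

Each word leaves the battery full. Fix strings $\omega^j\in\{\mathsf S,\mathsf L\}^{2^j}$ for $j\ge1$. A *frame of type $j$* consists of $2^j$ words $\mathsf O$, then one word $\mathsf S$, then $\omega^j$.

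Concatenate frames whose types are iid with probabilities $2\cdot3^{-j}$. The mean frame length is finite, so the pair (type, position in the frame) is an irreducible positive recurrent Markov chain. Its stationary version defines an ergodic input. The sum of $g(Y)-X$ equals $2x_1$ over $\mathsf O$, equals $0$ over $\mathsf S$, and is at least $-x_1$ over $\mathsf L$. Thus $\mathbb EX_0<\mathbb Eg(Y_0)$.

*The informed policy.* A policy that knows the strings reads each frame's type from the length of its initial run of zero arrivals. After one complete run, it can predict every word $\mathsf L$. It spends $B/2$ in both slots of these words and $B$ in all other slots. This is feasible and gives $g(T_k)\ge X_k$, so $q_{k+1}\le\max(q_k,X_k)$. The words $\mathsf O$ drain any initial backlog. Hence $q_k\le x_1$ eventually.

*The given policy.* Choose all letters of the strings by independent fair coins, independently of the Markov chain and the seed. Let $j$ differ from the type of the frame containing slot $0$, and consider the first frame of type $j$.

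In each word of $\omega^j$, the energy $T$ of the first slot is chosen before that word's coin has affected the input. The service over the word is at most $g(T)+x_1$ for $\mathsf S$, and at most $g(T)+g(B-T)$ for $\mathsf L$. So the conditional mean of arrivals minus service is at least

$$\tfrac12[x_1-g(T)]+\tfrac12[2x_2-g(T)-g(B-T)].$$

Both brackets are continuous and nonnegative on $[0,B]$. The first vanishes only at $T=B$, where the second is positive. The expression is therefore at least some $\gamma>0$.

By the Azuma–Hoeffding inequality and Borel–Cantelli, a.s. for all large $j$ the backlog at the end of this frame is at least $\gamma2^{j-1}$. The backlog grows by at most $x_1$ per slot. Its sum up to that time is therefore at least $c4^j$, for a constant $c>0$.

The probability that none of the first $j3^j$ complete frames has type $j$ is at most $e^{-2j}$. By Borel–Cantelli and the law of large numbers, the first frame of type $j$ ends before time $Cj3^j$ for all large $j$, where $C$ is a constant. For $Cj3^j\le n<C(j+1)3^{j+1}$ we get

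$$\bar q_n\ge\frac{c\,4^j}{C(j+1)3^{j+1}},$$

which tends to infinity. By Fubini's theorem, almost every fixed choice of the strings gives the required input. ∎

## VII. CONCLUSIONS

We have determined what a single policy can guarantee for an energy harvesting node with an unbounded concave rate function and unknown stationary ergodic inputs below capacity. Exact optimality is possible only if the rate is linear on the range of the battery. Otherwise, an infinite battery allows any positive tolerance. A finite battery allows no finite guarantee, unless an arbitrarily small rate of data loss is accepted.

Our upper bounds concern almost sure long-run averages. The policy searches a growing list of experts, and we have not bounded the time it takes to settle. Efficient versions for restricted classes of inputs would be of interest. We also do not know how far (A2) can be weakened for multihop networks or deep fades.

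## VIII. APPENDIX

**Proof of Lemma 1:** The idea is to average the chosen plans along one sample path and obtain a stationary control.

*A good event.* For bounded $\mathcal F_0$-measurable $\psi$, let $K\psi$ be a bounded version of $\mathbb E[\psi_1\mid\mathcal F_0]$. Choose a countable family $\mathcal U$ of such functions that contains $1$, is dense in $L^1(\mathcal F_0)$, and is closed under rational linear combinations, absolute values and $K$.

For each rational vector $\theta$ let $S_\theta=\sup\{\theta\cdot u:u\in\mathcal C(H_0)\}\in[0,\infty]$. Let $\mathcal G$ consist of $1$, the functions $S_\theta$, and the components of $X_{-1}$ and $Y_{-1}$. A *coordinate* of a plan is a component of $q_k$, $r_k$ or $T_k$, or the quantity $e_{b,k}=B_b-E_{b,k}$ for a finite battery. Coordinates are nonnegative and $\mathcal F_k$-measurable.

With probability one, two statements hold for all $\psi\in\mathcal U$, all $G\in\mathcal G$, all positive integers $M$ and all coordinates $z$. First, the time average of $\psi_k(G_k\wedge M)$ converges to its mean. Second,

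$$\max_{\nu\le n}\Big|\frac1n\sum_{k<n}(z_k^\nu\wedge M)\big(\psi_{k+1}-(K\psi)_k\big)\Big|\to0. \tag{16}$$

Indeed, the summands in (16) are bounded martingale differences, so Azuma–Hoeffding, a union bound and Borel–Cantelli apply.

Fix a sample path in this event, and fix $n_j,\nu_j,t$ as in the lemma. Passing to a subsequence, we may assume that $\bar q^{\nu_j}_{n_j}$ converges to a finite limit $J$. We must show that $D(t)\le J$.

*Stationary projection.* Let $\operatorname{Lim}$ denote the limit in $j$ along a fixed free ultrafilter. For an array of numbers $z=(z_{j,k})_{0\le k<n_j}$ in $[0,M]$, the functional

$$\psi\mapsto\operatorname{Lim}\frac1{n_j}\sum_{k<n_j}z_{j,k}\psi_k$$

on $\mathcal U$ is linear, positive, and bounded in absolute value by $M\,\mathbb E|\psi|$. It therefore equals $\mathbb E[\psi\,\Pi z]$ for an a.s. unique $\mathcal F_0$-measurable $\Pi z$ with values in $[0,M]$. For arrays with values in $[0,\infty]$, put $\Pi z=\lim_M\Pi(z\wedge M)$. This map has four properties.

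1. It is monotone, positively homogeneous and additive, and it ignores the terms with $k=0$. Additivity follows from $(z+z')\wedge M\le z\wedge M+z'\wedge M\le(z+z')\wedge2M$.
2. $\mathbb E\Pi z\le\operatorname{Lim}n_j^{-1}\sum_{k<n_j}z_{j,k}$.
3. For $G\in\mathcal G$, it maps the array $(G_k)$ to $G$.
4. If $z$ is a coordinate of plan $\nu_j$, it maps the delayed array $z'_{j,k}=z_{j,k-1}$ to $(\Pi z)_{-1}$.

For property 4, we may replace $z$ by $z\wedge M$. Then (16), the definition of $K$ and stationarity give

$$\mathbb E[\psi\,\Pi z']=\mathbb E[K\psi\;\Pi z]=\mathbb E[\psi_1\,\Pi z]=\mathbb E[\psi\,(\Pi z)_{-1}].$$

*The limiting control.* For $k\ge1$, every plan satisfies

$$q_k+\mathrm{out}(r_{k-1})=q_{k-1}+\mathrm{in}(r_{k-1})+X_{k-1},\qquad\mathrm{out}(r_k)\le q_k,$$

$$e_{b,k}+Y_{b,k-1}\ge e_{b,k-1}+T_{b,k-1},\qquad e_{b,k}+T_{b,k}\le B_b,$$

$$\theta^+\cdot u_k\le\theta^-\cdot u_k+(S_\theta)_k,$$

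where $b$ ranges over the finite batteries. All terms are nonnegative. By properties 1, 3 and 4, the same relations hold a.s. for the stationary sequences generated by $\tilde q=\Pi q$, $\tilde u=(\tilde r,\tilde T)=\Pi u$ and $\tilde e=\Pi e$.

By property 2, $\mathbb E|\tilde q|\le J$, and $\mathbb E\tilde T_b\le t_b$ for every infinite battery. The relations then show that $\tilde u$ is integrable.

A point outside $\mathcal C(H_0)$ is strictly separated from it by some real vector $\theta$. Since $\mathcal C(H_0)$ lies in the nonnegative orthant, a nearby rational $\theta'\le\theta$ also separates it. The last relation therefore gives $\tilde u\in\mathcal C(H_0)$ a.s.

By (W1), $\tilde e_b\ge W[\tilde T_b-Y_{b,0}]$, so $\tilde u$ is a stationary control. Finally, $p=\tilde q-\mathrm{out}(\tilde r)$ is nonnegative and satisfies

$$p_1=p_0+X_0+\mathrm{in}(\tilde r_0)-\mathrm{out}(\tilde r_1).$$

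By (W1), $Q[\tilde r]\le p_0+X_0+\mathrm{in}(\tilde r_0)=\tilde q_1$. Hence $D(t)\le\mathbb E|\tilde q|\le J$. ∎
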